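# Adaptation Is Free in Monotone Stochastic Approximation, with Applications to Shortfall Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic approximation attains its optimal rate when its step sizes are tuned to the monotonicity, or strong convexity, parameter $\mu$. We show that not knowing $\mu$ costs only a universal constant. Our algorithm is given the feasible set and no other problem parameter. For every $\mu$-strongly monotone problem whose observations have second moment at most $G^2$, its mean-squared error after $n$ observations is $O(G^2/(\mu^2n))$. For strongly convex minimization, its expected suboptimality is $O(G^2/(\mu n))$. These bounds hold in every dimension and require no smoothness. The same algorithm attains the optimal rate for convex objectives and for every polynomial growth exponent above one. In contrast, any fixed choice of step sizes and averaging weights loses a factor of $\log n$. As applications, we obtain tuning-free, rate-optimal schemes for estimating and optimizing utility-based shortfall risk.

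## 1 Introduction

Utility-based shortfall risk (UBSR) [7] is the root of a monotone function that can be sampled but not evaluated. It is therefore natural to estimate it by the Robbins–Monro recursion. Hegde, Menon, Prashanth and Jagannathan [11] gave finite-sample bounds for this approach. They obtain a mean-squared error of $O(1/n)$ when the step size is set using the monotonicity parameter $\mu$. With a universal step size, they obtain $O(n^{-\alpha})$ for $\alpha<1$. Their bound for strongly convex UBSR optimization also needs the curvature parameter.

This difficulty is common to all of stochastic approximation, because $\mu$ depends on the unknown distribution. It raises a basic question: *can an algorithm that does not know $\mu$ match, at every sample size, one that does?* For general nonsmooth problems, the adaptive methods we know of all lose an unbounded factor. For the related problem of an unknown distance to the solution, such a loss is unavoidable [4].

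We answer the question affirmatively.

- **No price for adaptation (Theorem 1).** One algorithm attains the optimal rate, up to a constant, for monotone root finding and for convex minimization. It knows neither $\mu$, nor the growth exponent, nor the noise level. It stores a constant number of vectors, and the noise needs only a second moment.
- **Adaptation to the noise at the root (Theorem 2).** Under a Lipschitz-type moment condition, the leading error term involves only the noise level at the solution.
- **Universal step sizes do not suffice (Theorem 3).** The Robbins–Monro recursion with data-independent step sizes and averaging weights loses a factor of $\log n$, already in one dimension.
- **Shortfall risk (Corollaries 2 and 3).** Both UBSR problems can be solved at the optimal rate without tuning.

*Related work.* When $\mu$ is known, the rate $G^2/(\mu n)$ is attainable [10] and optimal [1]. Ramdas and Singh [22] identified the optimal exponents under other growth conditions.

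When $\mu$ is unknown, slope estimation [15] and sequential bisection [23] give asymptotic guarantees in one dimension. Iterate averaging [21, 16] adapts to $\mu$, but relies on smoothness near the solution or along an active manifold [6].

The closest results are the following two. Juditsky and Nesterov [13] adapt to $\mu$ and to the degree of uniform convexity, given the noise level, at a logarithmic cost. Carmon and Hinder [3] reduce the cost for strong convexity to powers of $\log\log n$ and $\log(1/\delta)$. Their bound holds with a prescribed probability $1-\delta$ and uses a known almost-sure bound on the gradients. Reductions from online learning [5] also lose logarithmic factors. To our knowledge, Theorem 1 is the first result with a constant cost, even when the noise level is known.

Our algorithm uses dual averaging [18], with the scale-free normalization of Orabona and Pál [19], and the accuracy certificates of Nemirovski, Onn and Rothblum [17]. Choosing step sizes by watching the trajectory goes back to Kesten [14]. Limitations of fixed schedules for the last iterate in least squares appear in [8]. UBSR optimization with a vector parameter is studied in [9]. Our gradient estimator for UBSR is the construction of Blanchet and Glynn [2]. The new ingredient here is a search that examines all scales for the cost of one run.

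Sections 2 and 3 set up the problems. Section 4 presents the algorithm and the main results, and Section 5 treats UBSR optimization. Sections 6 and 7 contain the proofs, and Section 8 concludes.

## 2 Utility-based shortfall risk

Let $\ell$ be a convex nondecreasing loss function, and let $\lambda$ lie in the interior of its range. For a bounded position $X$, define
$$
\mathrm{SR}_\lambda(X)=\inf\{t:\ g(t)\le0\},\qquad g(t)=\mathbb E\,\ell(-X-t)-\lambda .
$$
The function $-g$ is nondecreasing and vanishes at $\mathrm{SR}_\lambda(X)$. One sample of $X$ gives the unbiased observation $\lambda-\ell(-X-t)$ of $-g(t)$.

The *estimation problem* is to find this root. The *optimization problem* is to minimize $h(\theta)=\mathrm{SR}_\lambda(X(\theta))$ over a convex set of parameters. Both fit the following framework.

## 3 Problem formulation

Let $K\subset\mathbb R^d$ be a known compact convex set of diameter $D>0$. We use the Euclidean norm and write
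$$
K(x,u)=\{w\in K:\|w-x\|\le u\}.
$$

**Assumption 1.** The measurable map $F:K\to\mathbb R^d$ is monotone, that is, $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in K$. The target $x^*\in K$ satisfies $\langle F(x),x-x^*\rangle\ge0$ for all $x\in K$.

Any root of $F$ is such a target. We speak of the *convex case* when $F(x)$ is a subgradient of a convex function $f$ and $x^*$ minimizes $f$ on $K$.

**Assumption 2.** The $i$th query point $y_i\in K$ is chosen from the past. Conditionally on the past, the answer $Y_i$ has mean $F(y_i)$, and $\|Y_i\|^2$ has mean at most $G^2$.

**Assumption 3.** For some $\mu>0$, $p>1$ and $r\ge0$,
$$
\langle F(x),x-x^*\rangle\ \ge\ \mu\,(\|x-x^*\|-r)_+^{\,p}\qquad\text{for all }x\in K .
$$

Strong monotonicity and strong convexity give Assumption 3 with $p=2$ and $r=0$. In the convex case, it also follows from $f(x)-f(x^*)\ge\mu\|x-x^*\|^p$. The parameter $r$ permits a flat region around the target.

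The algorithm is told none of $G,\mu,p,r$. Throughout, $c$ and $C$ denote positive universal constants. The constants $C_p$ depend only on $p$ and stay bounded on $p\ge2$. Their values may change from line to line.

## 4 Root finding and UBSR estimation

The algorithm is built from one recursion. A *run* has a centre $x\in K$, a radius $u>0$, an integer $N\ge1$, an initial affine function $\Psi_0$ and a number $b\ge0$. Starting from $v_0=0$, it computes
$$
z_{i+1}=\operatorname*{arg\,max}_{w\in K(x,u)}\Big\{\Psi_i(w)-\frac{b+v_i}{2u}\|w-x\|^2\Big\}.\tag{1}
$$
It then queries $z_{i+1}$, receives an answer $Y$, and sets
$$
\Psi_{i+1}(w)=\Psi_i(w)+\frac{\langle Y,z_{i+1}-w\rangle}{N},\qquad v_{i+1}^2=v_i^2+\frac{\|Y\|^2}{N^2}.
$$
Thus $z_{i+1}$ is the projection of $x+u\nabla\Psi_i/(b+v_i)$ onto $K(x,u)$. We use $b=0$ only together with $\Psi_0=0$. In that case $v_i=0$ forces $\Psi_i=0$, and we take $z_{i+1}=x$.

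**Algorithm 1.** The input is $K$ and a budget $n\ge4$. Put $J=\lfloor\sqrt n/2\rfloor$ and $N_j=\lfloor n/(4j^2)\rfloor$. Pick any $x_J\in K$ and put $\rho_J=2D$. For each epoch $j=J,J-1,\dots,1$, do the following.

1. **Main run.** Make $N_j$ queries of the run with centre $x_j$, radius $\rho_j$, $N=N_j$, $\Psi_0=0$ and $b=0$. Let $A_j$ be its final affine function. Let $x_{j-1}$ be the mean of the queried points.

2. **Slope.** Set
$$
b_j=\frac{2}{\rho_j}\Big(\max_{K(x_j,\rho_j)}A_j-\max_{K(x_j,\rho_j/2)}A_j\Big).
$$
If $j=1$, stop and output $\hat x=x_0$.

3. **Search.** If $b_j=0$, set $\rho_{j-1}=\rho_j/4$ and go to the next epoch. Otherwise set $\rho=2D$. While $\rho>\rho_j/4$, start a *probe*. This is the run with centre $x_{j-1}$, radius $u=\rho/16$, $N=N_j$, $\Psi_0=A_j$ and $b=b_j$. Each time the probe computes a point $z$, apply the first rule that fits:
   - If $\|z-x_{j-1}\|\le u/8$, the probe has *returned*. End the probe and halve $\rho$.
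   - If the probes of this epoch have made $N_j$ queries in total, *abort* the search.
   - Otherwise, query $z$ and continue the probe.

   When the search ends or is aborted, set $\rho_{j-1}=\rho$.

The algorithm makes at most $\sum_j2N_j<n$ queries. It uses $O(n)$ projections and linear maximizations over sets of the form $K(x,u)$.

A probe starts away from the current estimate, in the direction of the drift seen in the main run, and waits to be pulled back. Two facts make this useful.

First, radii that are too large are cheap to examine. Under strong monotonicity, a probe of large radius $u$ returns within order $G\sqrt{N_j}/(\mu u)$ queries. These costs form a geometric series. Hence $N_j$ queries bring the search down to the correct scale $G/(\mu\sqrt{N_j})$.

Second, even a very short probe can be trusted. It starts from $A_j$, which already contains $N_j$ observations, and its return cancels most of the slope of $A_j$. Monotonicity then forces the next main run to have a smaller slope, up to noise. No union bound over scales is needed.

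### Main results

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. There is a random variable $W\ge1$ with $\mathbb EW^2\le C$ such that, with $\tau=GW/\sqrt n$, the following hold.*

*(i) For every $(\mu,p,r)$ satisfying Assumption 3,*
$$
\|\hat x-x^*\|\le C_p\Big(r+(\tau/\mu)^{1/(p-1)}\Big).
$$

*(ii) In the convex case, $f(\hat x)-f(x^*)\le C\tau D$. For every $(\mu,p,r)$ satisfying Assumption 3, we also have*
$$
f(\hat x)-f(x^*)\le C_p\,\tau\Big(r+(\tau/\mu)^{1/(p-1)}\Big).
$$

*(iii) If $\|Y_i\|\le G$ almost surely, then $\mathbb P\big(W>C\sqrt{\log(2/\delta)}\big)\le\delta$ for every $\delta\in(0,1)$.*

*Proof.* See Section 6.1. ∎

Taking $p=2$ and $r=0$ answers the question in the introduction.

**Corollary 1.** *Under Assumptions 1–3 with $p=2$ and $r=0$,*
$$
\mathbb E\|\hat x-x^*\|^2\le\frac{CG^2}{\mu^2n},\qquad\text{and, in the convex case,}\qquad \mathbb Ef(\hat x)-f(x^*)\le\frac{CG^2}{\mu n}.
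$$

Table 1 compares this with earlier bounds.

| Method | Information used besides $K$ | Factor lost against $G^2/(\mu n)$ |
|---|---|---|
| Hazan and Kale [10] | $\mu$ | $O(1)$ |
| Juditsky and Nesterov [13] | $G$ | $O(\log n)$ |
| Carmon and Hinder [3] | gradient bound, $\delta$ | $\mathrm{poly}(\log\log n,\log\frac1\delta)$, with probability $1-\delta$ |
| Algorithm 1 | none | $O(1)$ |

*Table 1: Nonsmooth strongly convex minimization.*

**Remark 1.** For $r=0$ and any $p>1$, Theorem 1 gives the rates $n^{-1/(2p-2)}$ in distance and $n^{-p/(2p-2)}$ in value. These match the lower bounds of [22], which hold even when $p$ is known.

**Remark 2.** The budget need not be known. Run the algorithm with budgets $4,8,16,\dots$ and report the latest output. After $n\ge4$ queries, that output comes from a budget of at least $n/4$, so only the constants change.

**Remark 3.** The proof bounds $\rho_1$ by the right side of (i). Hence (i) also holds for the last queried point.

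The next result replaces $G$ by the noise level at the solution. The algorithm is unchanged.

**Theorem 2.** *Suppose Assumptions 1–3 hold with $p=2$ and $r=0$. Suppose also that the conditional mean of $\|Y_i\|^2$ is at most $\sigma^2+L^2\|y_i-x^*\|^2$, where $L\ge\mu$. Then*
$$
\mathbb E\|\hat x-x^*\|^2\le C\Big(\frac{\sigma^2}{\mu^2n}+\frac{L^4D^2}{\mu^4n^2}\Big).
$$

*Proof.* See Section 6.2. ∎

For UBSR estimation, take $F=-g$ on an interval $K=[t_l,t_u]$ that contains $t^*=\mathrm{SR}_\lambda(X)$. Theorems 1 and 2 then give the following.

**Corollary 2.** *Suppose that on $K$ we have $\mu_1|t-t^*|\le|g(t)|\le L_1|t-t^*|$ and $\operatorname{Var}\ell(-X-t)\le\sigma^2$. From at most $n$ samples, Algorithm 1 produces $\hat t$ with*
$$
\mathbb E(\hat t-t^*)^2\le C\Big(\frac{\sigma^2}{\mu_1^2n}+\frac{L_1^4(t_u-t_l)^2}{\mu_1^4n^2}\Big).
$$
*If $|\ell(-X-t)-\lambda|\le G$ on $K$, then with probability at least $1-\delta$,*
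$$
|\hat t-t^*|\le\frac{CG}{\mu_1}\sqrt{\frac{\log(2/\delta)}{n}}.
$$

The $O(1/n)$ bound in [11] uses $\mu_1$ to set the step size, and its constant is exponential in $(L_1/\mu_1)^2$. Corollary 2 removes both features.

The last result of this section shows that no universal step size achieves Corollary 1, even with averaging. Here $\Pi$ denotes projection onto $[0,1]$.

**Theorem 3.** *Let $n\ge256$. Fix $t_1\in[0,1]$, step sizes $a_1,\dots,a_n\ge0$, and weights $w_1,\dots,w_{n+1}\ge0$ that sum to one. Consider*
$$
t_{k+1}=\Pi(t_k-a_kY_k),\qquad Y_k=\mu(t_k-t^*)-\varepsilon_k,\qquad \bar t=\sum_kw_kt_k,
$$
*where the $\varepsilon_k$ are independent uniform signs. There are $\mu\in[n^{-1/4},1/4]$ and $t^*\in[0,1]$ such that*
$$
\mathbb E(\bar t-t^*)^2\ge\frac{c\log n}{\mu^2n}.
$$

*Proof.* See Section 6.3. ∎

In these instances $|Y_k|\le5/4$. The logarithm is therefore lost even when the noise level and the horizon are known.

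## 5 UBSR optimization

Let $\Theta\subset\mathbb R^d$ be compact and convex, with diameter $D$. Write $\xi(\theta)=-X(\theta)$. A sample at $\theta$ is an independent copy of $(\xi(\theta),\nabla\xi(\theta))$.

**Assumption 4.** On a neighbourhood of $\Theta$, the map $\xi$ is almost surely continuously differentiable, with $|\xi|\le B$ and $\|\nabla\xi\|\le M$. The loss satisfies $\ell'>0$, and $\ell''$ exists and is locally Lipschitz.

### 5.1 Estimation of the UBSR gradient

As in [12, 11], the implicit function theorem gives
$$
\nabla h(\theta)=\frac{\mathbb E[\ell'(\xi-h(\theta))\nabla\xi]}{\mathbb E[\ell'(\xi-h(\theta))]}.
$$
For a set $I$ of samples, let $s_I$ solve $|I|^{-1}\sum_{i\in I}\ell(\xi_i-s_I)=\lambda$, and put
$$
\Gamma_I=\frac{\sum_{i\in I}\ell'(\xi_i-s_I)\nabla\xi_i}{\sum_{i\in I}\ell'(\xi_i-s_I)}.
$$
This estimate is biased. We remove the bias by the randomization of [2]. Draw $k\ge1$ with probability $q_k=2\cdot3^{-k}$. Take a set $I$ of $2^k$ samples, with halves $I'$ and $I''$, and return
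$$
Y=\nabla\xi_1+\frac1{q_k}\Big(\Gamma_I-\frac{\Gamma_{I'}+\Gamma_{I''}}2\Big).\tag{2}
$$

**Lemma 1.** *Under Assumption 4, the estimator (2) uses four samples on average and has mean $\nabla h(\theta)$. Its second moment is at most $G^2$, where $G$ depends only on $\ell,\lambda,B,M$.*

*Proof.* See Section 7. ∎

### 5.2 Non-asymptotic bounds

Apply Theorem 1 with $K=\Theta$, $F=\nabla h$ and the answers (2).

**Corollary 3.** *Suppose Assumption 4 holds and $h$ is convex, with minimizer $\theta^*$. Algorithm 1 uses at most $4n$ samples on average, and its output satisfies*
$$
\mathbb Eh(\hat\theta)-h(\theta^*)\le\frac{CGD}{\sqrt n}.
$$
*If $h$ is $\mu_2$-strongly convex, the same output satisfies*
$$
\mathbb E\|\hat\theta-\theta^*\|^2\le\frac{CG^2}{\mu_2^2n},\qquad\mathbb Eh(\hat\theta)-h(\theta^*)\le\frac{CG^2}{\mu_2n}.
$$

**Remark 4.** The expected sample complexities are $O(\epsilon^{-2})$ in the convex case and $O(\epsilon^{-1})$ in the strongly convex case. The corresponding bounds in [11] are $\widetilde O(\epsilon^{-4})$ and $O(\epsilon^{-2})$, for a scalar parameter and two separately tuned schemes. Our Lipschitz condition on $\ell''$ is stronger than the boundedness assumed there.

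## 6 Proofs for root finding

### 6.1 Proof of Theorem 1

We first collect all the noise in one random variable $\zeta$. The argument is then deterministic until its last step.

Fix an epoch $j$. List its queries $y_i$ and answers $Y_i$ in order, and put $\varepsilon_i=Y_i-F(y_i)$. If query $i$ belongs to a run with centre $x$ and radius $u$, put $\nu_i=(y_i-x)/u$. This vector is determined by the past and has norm at most one. Define
$$
e_j=\frac1{N_j}\bigg[\Big(\sum_i\|Y_i\|^2\Big)^{1/2}+2\max_k\Big\|\sum_{i\le k}\varepsilon_i\Big\|+2\max_k\Big|\sum_{i\le k}\langle\varepsilon_i,\nu_i\rangle\Big|\bigg],
$$
and
$$
\zeta=\sum_{j=1}^J j^{-6}e_j,\qquad Z_j=b_j+e_j,\qquad R_j=\|x_{j-1}-x^*\|.
$$

For a multiset $Q$ of points queried in epoch $j$, let
$$
H_Q(w)=\frac1{N_j}\sum_{y\in Q}\langle F(y),y-w\rangle .
$$
We write $H_j$ when $Q$ consists of the points of the main run.

Each run occupies a consecutive block of queries, and $y_i-w=u\nu_i+(x-w)$ within it. Suppose a run of epoch $j$ has made $m$ queries, at the points $Q$. Then, for all $w$,
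$$
v_m\le e_j,\qquad|\Psi_m(w)-\Psi_0(w)-H_Q(w)|\le e_j\max\{u,\|w-x\|\}.\tag{3}
$$

The first lemma concerns a single run. Part (a) is the usual estimate for scale-free dual averaging [19].

**Lemma 2.** *Let $P_i$ be the maximum value in (1). Then:*

*(a) $P_m\le P_0+6uv_m$.*

*(b) $\Psi_m(w)\le P_m+(b+v_m)u/2$ for $w\in K(x,u)$.*

*(c) If $\|z_{m+1}-x\|\le u/8$, then $\Psi_m(w)\le P_m+(b+v_m)\|w-x\|/8$ for all $w\in K$.*

*Proof.* (a) Let $\eta=\|Y\|/N$, where $Y$ is the answer at $z_{i+1}$. If $\eta=0$, then $P_{i+1}=P_i$, so suppose $\eta>0$. The objective in (1) is $(v_i/u)$-strongly concave, and $v_{i+1}\ge v_i$. Therefore
$$
P_{i+1}-P_i\le\max_{0\le s\le2u}\Big(\eta s-\frac{v_is^2}{2u}\Big)\le\min\Big\{\frac{u\eta^2}{2v_i},\,2u\eta\Big\}.
$$
Use the first bound if $\eta\le v_i$, and the second otherwise. In both cases,
$$
P_{i+1}-P_i\le\frac{2\sqrt2\,u\eta^2}{v_{i+1}}\le4\sqrt2\,u\,(v_{i+1}-v_i).
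$$
Summing over $i$ proves (a).

(b) This follows from the definition of $P_m$.

(c) Put $z=z_{m+1}$ and $\kappa=(b+v_m)/u$. The ball constraint is inactive at $z$, so $z$ maximizes the concave objective over all of $K$. Hence $\langle\nabla\Psi_m,w-z\rangle\le\kappa\langle z-x,w-z\rangle$ for $w\in K$. It follows that
$$
\Psi_m(w)\le P_m+\frac\kappa2\|z-x\|^2+\kappa\langle z-x,w-z\rangle\le P_m+\kappa\langle z-x,w-x\rangle .
$$
Now use $\|z-x\|\le u/8$. ∎

**Lemma 3 (main runs).** *We have $A_j\le7e_j\rho_j$ on $K(x_j,\rho_j)$. For all $w\in K$,*
$$
A_j(w)\le7e_j\rho_j+b_j\|w-x_{j-1}\|,\qquad H_j(w)\le8e_j\rho_j+Z_j\|w-x_{j-1}\|.
$$

*Proof.* The first claim follows from Lemma 2(a,b) with $P_0=b=0$.

The function $\Phi(s)=\max_{K(x_j,s)}A_j$ is nondecreasing and concave, because $K$ is convex and $A_j$ is affine. Its secant slope on $[\rho_j/2,\rho_j]$ is $b_j$. Hence
$$
\Phi(s)\le7e_j\rho_j+b_j(s-\rho_j)_+ .
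$$
Since $\|w-x_j\|\le\rho_j+\|w-x_{j-1}\|$, the bound on $A_j$ follows. The bound on $H_j$ then follows from (3). ∎

**Lemma 4 (probes).** *Consider a probe of epoch $j$ with radius $u$. Let $Q$ be its multiset of queried points, possibly empty.*

*(a) $H_j+H_Q\le CZ_ju$ on $K(x_{j-1},u)$.*

*(b) If the probe returned, then $H_j+H_Q\le\frac32b_ju+Ce_ju$ on $K(x_{j-1},8u)$.*

*Proof.* The numbers $\rho$ and $\rho_j$ are $2D$ times powers of two. A probe therefore starts only when $\rho\ge\rho_j/2$, which gives $\rho_j\le32u$. By Lemma 3,
$$
P_0\le7e_j\rho_j+\max_{s\ge0}\Big(b_js-\frac{b_js^2}{2u}\Big)=7e_j\rho_j+\frac{b_ju}2 .
$$
With $m=|Q|$, Lemma 2(a) gives $P_m\le b_ju/2+Ce_ju$.

Apply (3) to both the main run and the probe. This gives $|\Psi_m-H_j-H_Q|\le Ce_ju$ on $K(x_{j-1},8u)$. The two claims now follow from Lemma 2(b) and Lemma 2(c), respectively. ∎

The next lemma is the central step. It shows that the slopes stay at the noise level, wherever the searches stop. It does not use Assumption 3.

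**Lemma 5 (slopes).** *For every $j$, we have $Z_j\le Cj^6\zeta$.*

*Proof.* By the definition of $b_k$, Lemma 3 and (3), every $a\in K(x_k,\rho_k/2)$ satisfies
$$
b_k\le\frac2{\rho_k}\big(7e_k\rho_k-A_k(a)\big)\le16e_k-\frac2{\rho_k}H_k(a).\tag{4}
$$
If $\rho_k=2D$, we may take $a=x^*$. Since $H_k(x^*)\ge0$, this gives $b_k\le16e_k$. In particular, $b_J\le16e_J$.

Now let $j\ge2$, suppose $\rho_{j-1}<2D$, and put $u=\rho_{j-1}/8$. If $b_j>0$, a probe of radius $u$ returned in epoch $j$, and we let $Q$ be its points. If $b_j=0$, let $Q$ be empty. Lemma 4(b) in the first case, and Lemma 3 in the second, give
$$
H_j+H_Q\le\tfrac32b_ju+Ce_ju\qquad\text{on }K(x_{j-1},\rho_{j-1}).\tag{5}
$$

Let $S$ be the multiset consisting of $Q$ and the points of main run $j$. Let $a$ be its mean. Then $a$ is a convex combination of $x_{j-1}$ and points of $Q$, so $a\in K(x_{j-1},u)$.

Average the inequality $\langle F(y)-F(y'),y-y'\rangle\ge0$ over $y\in S$ and over the points $y'$ of main run $j-1$. The latter have mean $x_{j-2}$, so we obtain
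$$
\frac{N_j}{|S|}\,(H_j+H_Q)(x_{j-2})+H_{j-1}(a)\ge0 .
$$
We have $|S|\ge N_j$ and $x_{j-2}\in K(x_{j-1},\rho_{j-1})$. Thus (5) yields
$$
-H_{j-1}(a)\le\tfrac32b_ju+Ce_ju .
$$
Substituting this into (4), with $k=j-1$, gives
$$
b_{j-1}\le\tfrac38b_j+C(e_j+e_{j-1}).
$$
By the first paragraph, this also holds when $\rho_{j-1}=2D$. Iterating and using $e_k\le k^6\zeta$, we get
$$
Z_j\le C\sum_{k\ge j}(3/8)^{k-j}k^6\zeta\le Cj^6\zeta.\qquad∎
$$

**Lemma 6 (radii).** *Under Assumption 3,*
$$
\rho_1+R_1\le C_p\Big(r+(\zeta/\mu)^{1/(p-1)}+2^{-J}D\Big).
$$

*Proof.* Put $s_j=r+(Z_j/\mu)^{1/(p-1)}$. Jensen's inequality, Assumption 3 and Lemma 3 give
$$
\mu(R_j-r)_+^{\,p}\le H_j(x^*)\le8Z_j(\rho_j+R_j).\tag{6}
$$
If $R_j>\max\{2r,\rho_j/1024\}$, this implies $\mu(R_j/2)^p\le CZ_jR_j$. Hence, in all cases,
$$
R_j\le\max\{\rho_j/1024,\ C_ps_j\}.\tag{7}
$$

We claim that, for $j\ge2$,
$$
\rho_{j-1}\le\max\{\rho_j/2,\ C_ps_j\}.\tag{8}
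$$
Unless the search is aborted, $\rho_{j-1}=\rho_j/4$ and (8) holds. Suppose it is aborted during a probe of radius $u$, so that $\rho_{j-1}=16u$. If $u<32\max\{R_j,r\}$, then (8) follows from (7).

It remains to treat $u\ge32\max\{R_j,r\}$. Every probe of the epoch has a radius $u'\in\{u,2u,4u,\dots\}$. Each point $z$ that it queries is farther than $u'/8$ from $x_{j-1}$, so $\|z-x^*\|-r\ge u'/16$. Let $Q$ be the points of this probe. Assumption 3, the inequality $H_j(x^*)\ge0$ and Lemma 4(a) give
$$
\frac{|Q|}{N_j}\,\mu\Big(\frac{u'}{16}\Big)^p\le H_Q(x^*)\le CZ_ju'.
$$
The search was aborted, so the numbers $|Q|$ sum to $N_j$. Therefore
$$
1\le\frac{C\,16^pZ_j}{\mu}\sum_{k\ge0}(2^ku)^{1-p}=\frac{C\,16^p}{1-2^{1-p}}\cdot\frac{Z_j}{\mu u^{p-1}}.
$$
This gives $u\le C_ps_j$ and proves (8).

Iterating (8) yields
$$
\rho_1\le\max\Big\{2^{2-J}D,\ C_p\max_j2^{-j}s_j\Big\}.
$$
By Lemma 5, $s_j\le r+(Cj^6\zeta/\mu)^{1/(p-1)}$. The factor $2^{-j}$ absorbs the power of $j$, which bounds $\rho_1$ as claimed. The bound on $R_1$ follows from (7). ∎

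**Completion of the proof.** The partial sums in the definition of $e_j$ are stopped martingales with at most $2N_j$ increments. Doob's inequality gives
$$
\mathbb Ee_j^2\le\frac{C}{N_j^2}\,\mathbb E\sum_{i\text{ in epoch }j}\|Y_i\|^2.\tag{9}
$$
Since $N_j\ge n/(8j^2)$, we get $\|e_j\|_{L^2}\le CGj/\sqrt n$. Summing with weights $j^{-6}$ gives $\|\zeta\|_{L^2}\le CG/\sqrt n$. Define
$$
W=1+\sqrt n\,\zeta/G .
$$
Then $\mathbb EW^2\le C$ and $\tau=G/\sqrt n+\zeta$.

(i) Some $x\in K$ lies at a distance $s\ge D/2$ from $x^*$. Since $\|F(x)\|\le G$, Assumption 3 gives $\mu(s-r)_+^p\le Gs$. Hence
$$
D\le C_p\big(r+(G/\mu)^{1/(p-1)}\big).
$$
Also, $2^{-J}\le C_pn^{-1/(2p-2)}$. Lemma 6 now gives
$$
\rho_1+R_1\le C_p\big(r+(\tau/\mu)^{1/(p-1)}\big).\tag{10}
$$
This proves (i), because $R_1=\|\hat x-x^*\|$.

(ii) Convexity and Lemmas 3 and 5 give
$$
f(\hat x)-f(x^*)\le H_1(x^*)\le C\zeta(\rho_1+R_1).
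$$
We always have $\rho_1+R_1\le3D$. Under Assumption 3 we may use (10) instead.

(iii) We use Pinelis's inequality [20, Theorem 3.5]. Suppose a Hilbert-space martingale $(M_k)$ starts at zero and has $m$ increments, each of norm at most $a$. Then
$$
\mathbb P\big(\max_k\|M_k\|\ge s\big)\le2e^{-s^2/(2ma^2)}.
$$
With $a=2G$ and $m=2N_j$, this shows that $e_j$ has sub-Gaussian norm at most $CGj/\sqrt n$. By the triangle inequality for this norm, $W$ has sub-Gaussian norm at most $C$. ∎

### 6.2 Proof of Theorem 2

Let $S_j=N_j^{-1}\sum_i\|y_i-x^*\|^2$, where the sum is over all queries of epoch $j$. We bound three contributions.

- The main run contributes at most $H_j(x^*)/\mu\le24Z_jD/\mu$, by (6). The same quantity bounds $R_j^2$.
- A probe of radius $u\ge R_j$ contributes at most $CZ_ju/\mu$, by Lemma 4(a). The radii of the probes sum to at most $D$.
- Probes of radius $u<R_j$ query only points within $2R_j$ of $x^*$. Together they contribute at most $4R_j^2$.

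Lemma 5 therefore gives $S_j\le Cj^6\zeta D/\mu$.

Put $z=\|\zeta\|_{L^2}$, which is finite by Assumption 2. By (9) and the moment hypothesis,
$$
\|e_j\|_{L^2}\le\frac{C}{\sqrt{N_j}}\Big(\sigma+L\sqrt{\mathbb ES_j}\Big)\le\frac{Cj}{\sqrt n}\Big(\sigma+Lj^3\sqrt{Dz/\mu}\Big).
$$
Summing with weights $j^{-6}$ gives $z\le C\sigma/\sqrt n+CL\sqrt{Dz/(\mu n)}$. Hence
$$
z\le C\Big(\frac\sigma{\sqrt n}+\frac{L^2D}{\mu n}\Big).
$$
Lemma 6 gives $\|R_1\|_{L^2}\le C(z/\mu+2^{-J}D)$. Finally, $2^{-J}\le C/n\le CL^2/(\mu^2n)$. ∎

### 6.3 Proof of Theorem 3

By symmetry, assume $t_1\ge1/2$, and take $t^*=0$. Let $I=\lfloor\frac14\log_4n\rfloor\ge1$, and consider the values $\mu=4^{-1},\dots,4^{-I}$. Each satisfies $I/(\mu^2n)\le1$. We show that, for each $k$, at least half of these values satisfy
$$
\mu\,\mathbb Et_k\ge c\sqrt{I/n}.\tag{11}
$$
All iterates are nonnegative. Averaging over $\mu$, and over $k$ with weights $w_k$, therefore gives one $\mu$ with $\mu\,\mathbb E\bar t\ge\frac c2\sqrt{I/n}$. The theorem follows by Jensen's inequality.

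Fix $k$. For $l\le k$, put
$$
T_l=\sum_{i=l}^{k-1}a_i,\qquad V_l=\sum_{i=l}^{k-1}a_i^2 .
$$
Let $n_\mu$ count the indices $l$ with $1/(16\mu)<T_l\le1/(4\mu)$. These intervals are disjoint for different $\mu$, so at least half of the values have $n_\mu\le2n/I$. Fix such a $\mu$.

Let $m$ be the least index with $T_m\le1/(4\mu)$ and $V_m\le2^{-8}$. For $m\le l\le k$, define
$$
\pi_l=\prod_{i=l}^{k-1}(1-\mu a_i)\in[3/4,1],\qquad U_l=\sum_{i=l}^{k-1}\pi_{i+1}a_i\varepsilon_i .
$$
We have $t_{l+1}\ge\min\{1,(1-\mu a_l)t_l+a_l\varepsilon_l\}$. Consequently,
$$
\pi_{l+1}t_{l+1}+U_{l+1}\ge\min\{\pi_{l+1}+U_{l+1},\ \pi_lt_l+U_l\}.
$$
By Kolmogorov's maximal inequality, the event $E=\{\max_l|U_l|\le1/4\}$ has probability at least $15/16$. On $E$, iterating the last display gives
$$
t_k\ge\min\{1/2,\ \tfrac34t_m+U_m\}.\tag{12}
$$

**Case I: $m=1$ or $a_{m-1}\ge2^{-5}$.** Then $t_m\ge2^{-6}$ with probability at least $1/2$. This event is independent of $E\cap\{U_m\ge0\}$, which has probability at least $7/16$. By (12), $\mathbb Et_k\ge c$, and (11) follows.

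**Case II: $m>1$ and $a_{m-1}<2^{-5}$.** By the minimality of $m$, either $V_m\ge2^{-9}$ or $T_m\ge1/(8\mu)$.

In the second situation, consider the indices $l\ge m$ with $T_l>1/(16\mu)$. There are at most $n_\mu$ of them, and their step sizes sum to at least $1/(16\mu)$. The Cauchy–Schwarz inequality gives $V_m\ge1/(256\mu^2n_\mu)$. In both situations, then,
$$
V_m\ge\frac{I}{512\mu^2n}.
$$
The variable $U_m$ is symmetric, with $\mathbb EU_m^2\ge\frac9{16}V_m$ and $\mathbb EU_m^4\le3(\mathbb EU_m^2)^2$. The Paley–Zygmund inequality yields
$$
\mathbb P\big(U_m\ge\tfrac38\sqrt{V_m}\big)\ge\tfrac3{32}.
$$
The intersection of this event with $E$ has probability at least $1/32$. By (12), $\mathbb Et_k\ge c\sqrt{V_m}$, and (11) follows. ∎

## 7 Proofs for UBSR optimization

**Proof of Lemma 1.** In this proof, constants may depend on $\ell,\lambda,B,M$. Fix $\theta$, and write $h=h(\theta)$ and $x_\lambda=\ell^{-1}(\lambda)$.

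Both $h$ and $s_I$ lie in $[-B-x_\lambda,B-x_\lambda]$. All arguments of $\ell$ below therefore lie in $[x_\lambda-2B,x_\lambda+2B]$. On this interval, $\ell'\ge\eta$ for some $\eta>0$.

Consider the bounded random vector
$$
\big(\ell,\ \ell',\ \ell'',\ \ell'\nabla\xi,\ \ell''\nabla\xi\big),
$$
where $\ell$ and its derivatives are evaluated at $\xi-h$. Let $\Delta_I$ be its sample mean over $I$ minus its expectation, with components $\Delta_I^{(1)},\dots,\Delta_I^{(5)}$. Independence gives $\mathbb E\|\Delta_I\|^4=O(|I|^{-2})$, uniformly in $d$.

Since $\ell'\ge\eta$, we have $|s_I-h|\le\|\Delta_I\|/\eta$. Taylor expansion of the equation defining $s_I$ then gives
$$
s_I-h=\frac{\Delta_I^{(1)}}{\mathbb E\ell'}+O(\|\Delta_I\|^2).
$$
After division by $|I|$, the numerator and denominator of $\Gamma_I$ are, respectively,
$$
\mathbb E[\ell'\nabla\xi]+\Delta_I^{(4)}-(s_I-h)\,\mathbb E[\ell''\nabla\xi]+O(\|\Delta_I\|^2)
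$$
and
$$
\mathbb E\ell'+\Delta_I^{(2)}-(s_I-h)\,\mathbb E\ell''+O(\|\Delta_I\|^2).
$$
The denominator is at least $\eta$. Hence, for a linear map $\Lambda$ that does not depend on $I$,
$$
\Gamma_I=\nabla h(\theta)+\Lambda\Delta_I+O(\|\Delta_I\|^2).
$$

Because $\Delta_I=(\Delta_{I'}+\Delta_{I''})/2$, the linear terms cancel in (2). Given $k$, the difference in (2) has second moment $O(4^{-k})$. Thus
$$
\mathbb E\|Y\|^2\le2M^2+O\Big(\sum_{k\ge1}4^{-k}/q_k\Big)=O(1).
$$

Let $\gamma_k=\mathbb E\Gamma_I$ for $|I|=2^k$. Then $\gamma_0=\mathbb E\nabla\xi_1$ and $\gamma_k\to\nabla h(\theta)$. Therefore
$$
\mathbb EY=\gamma_0+\sum_{k\ge1}(\gamma_k-\gamma_{k-1})=\nabla h(\theta).
$$
The mean number of samples is $\sum_{k\ge1}2^kq_k=4$. ∎

## 8 Concluding remarks and future work

Monotone stochastic root finding and convex minimization can be performed at the optimal rate without knowing the growth parameter, the growth exponent or the noise level. Fixed step sizes and averaging weights cannot achieve this. We have not optimized the constants, and we make no claim of an efficient asymptotic variance.

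Three questions remain open. The first is whether adaptation is still free when growth is measured from a large solution set. The second is whether monotonicity, used only in Lemma 5, can be dropped. The third is whether the $n^{-2}$ term in Theorem 2 can be replaced by an exponentially decaying term without introducing any tuning.
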